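# The price of dependence in empirical Bayes improvement of leave-one-out predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe independent $Y_i\sim N(\mu_i,1)$, $i\le n$, and are given a rule that predicts each $\mu_i$ from the other observations. We study the total regret relative to the best coordinate-wise correction of its residuals. If the prediction errors are bounded by $D\ge1$, then for every such rule some estimator has regret at most $(e^{D^2}\log n)^C$. No mixing or stability condition is needed. An example with $\log n\sim D^2$ shows that the exponential factor cannot be reduced below $e^{(1/2-o(1))D^2}$. When both the means and the errors have tails of order $\exp(-c|x|^p)$, the worst-case regret is $n^{o(1)}$ for $p>2$ and $n^{1/2+o(1)}$ for $0<p<2$. The upper bounds are existence results, and they use knowledge of the prediction rule.

*Keywords:* compound decision; empirical Bayes; leave-one-out prediction; minimax regret

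## 1. Introduction

Let $Y_i=\mu_i+\varepsilon_i$, $i=1,\dots,n$, where the $\varepsilon_i$ are independent standard normal variables. The vector $\mu$ is to be estimated under squared loss. A *predictor* is a measurable map $\tilde\mu:\mathbb R^n\to\mathbb R^n$ whose $i$th coordinate depends only on $Y_{-i}=(Y_j)_{j\ne i}$. Put

$$Z_i=Y_i-\tilde\mu_i,\qquad \nu_i=\mu_i-\tilde\mu_i,\qquad G_\mu=\frac1n\sum_i\mathcal L(\nu_i\mid\mu).$$

Let $\varphi$ be the standard normal density. For a prior $G$ on the line, let $f_G=\varphi*G$, and let $\delta_G(z)=z+f_G'(z)/f_G(z)$ be the Bayes rule. We write $f_\mu,\delta_\mu$ when $G=G_\mu$.

Since $\varepsilon_i$ is independent of $\nu_i$, the estimator $(\tilde\mu_i+g(Z_i))_i$ has $n$ times the risk of $g$ under $G_\mu$. The best estimator of this form is therefore the oracle

$$\mu^I_i=\tilde\mu_i+\delta_\mu(Z_i).$$

Greenshtein, Mantzura and Ritov [7] matched its risk up to $o(n)$. They required that most of the errors $\nu_i$ be $O(\sqrt{\log n})$, and that kernel averages of the residuals concentrate. To see how far the remainder can be reduced, we consider, for a set $\Theta$ of mean vectors,

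$$\operatorname{Reg}(\tilde\mu,\Theta)=\inf_{\hat\mu}\sup_{\mu\in\Theta}\big\{E_\mu\|\hat\mu-\mu\|^2-E_\mu\|\mu^I-\mu\|^2\big\}.$$

The estimator $\hat\mu$ may depend on $\Theta$ and on the map $\tilde\mu$.

The answer is governed by the size of the errors, and $\sqrt{\log n}$ is the critical scale. With bounded errors, the regret is polylogarithmic for every predictor. With errors bounded by $\kappa\sqrt{\log n}$, $\kappa>1/\sqrt2$, it can be a power of $n$, even when all the assumptions of [7] hold.

### 1.1. Examples

The choice $\tilde\mu\equiv0$ gives the classical compound decision problem. Other predictors are the leave-one-out Kalman smoothers of [7] and the blind-spot denoisers of Batson and Royer [1]. If the means lie in a known interval, any of these has bounded errors once it is clipped to that interval. Bounded errors alone, however, give no law of large numbers.

**Example 1.1.** Let $\Theta=[-1,1]^n$. Borrowing a device from hat-guessing puzzles, let $-\tilde\mu_i$ be the fractional part of $\sum_{j\ne i}Y_j$. Then $|\nu_i|\le2$, and all the residuals are congruent modulo 1. Thus $n^{-1}\sum_je^{2\pi\mathrm iZ_j}$ always has modulus one, while its expectation has modulus at most $e^{-2\pi^2}$.

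### 1.2. The two arguments

For the lower bound, $\mu$ is either a string of random signs or a word of a code whose rate is at channel capacity. The oracle knows which. This one bit tells it whether to trust a decoder whose evidence is borderline. The oracle sees only one residual at a time, so the predictor reports the state of the decoder by moving $Z_i$ to one of four distant intervals. This is where large errors are used.

The upper bound shows that no such scheme works with bounded errors. Fix a prior on $\mu$, and let $M$ be the mean squared distance between the oracle and the Bayes estimator. The Bayes regret equals $2\mathcal C-M$ for a certain cross term $\mathcal C$. When $M$ is small, the leave-one-out posteriors are nearly translates of one distribution. We prove that this forces the Bayes predictor to be stable and the residuals to concentrate. Each of these two properties is bounded in terms of the other, and the pair of inequalities can be solved. The resulting bound on $\mathcal C$ grows only like $M^{7/8}$. So concentration need not be assumed: it holds under every prior that could make the regret large.

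### 1.3. Earlier results

Suppose $\tilde\mu\equiv0$ and the means are i.i.d. Jiang and Zhang [10] obtain polylogarithmic regret for all the tails considered here. For priors on a fixed compact interval, Polyanskiy and Wu [14] prove that the total regret is at least $c(\log n/\log\log n)^2$, and Chen and Wu [5] attain this rate.

Dependent observations were treated recently by Chen, Deb and Ignatiadis [4] and by Han and Zhang [9]. The latter obtain nearly optimal rates for jointly Gaussian noise, in terms of the norm of its correlation matrix. These arguments rest on the concentration of empirical averages, which fails in Example 1.1. Ordentlich [11] competes with two arbitrary denoisers on the binary symmetric channel, with remainder $o(n)$, and shows that selection by estimated loss can fail.

We borrow several tools. Random coding, threshold decoding and the estimates (1) below are standard; see Polyanskiy, Poor and Verdú [13]. The abrupt change in leave-one-out information for good codes was described by Peleg, Sanderovich and Shamai [12]. Lemma A.2 is a weighted form of the formula for the derivative of the Bayes risk in the noise level (Guo et al. [8]). Lemma A.3 is related to the second-order Stein formula of Bellec and Zhang [2].

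### 1.4. Outline

Section 2 defines the classes of problems. Section 3 gives the example, and Section 4 the upper bounds. They are combined in Section 5. The main upper bound is proved in the Appendix.

## 2. Assumptions

Throughout, $\ell=\log n$, and $c,C$ are positive absolute constants that may change between occurrences. We use one of two conditions on the pair $(\tilde\mu,\Theta)$.

**Assumption 1.** For a given $D\ge1$, $|\mu_i-\tilde\mu_i(y)|\le D$ for all $i$, all $y\in\mathbb R^n$ and all $\mu\in\Theta$.

This confines the means to a known box.

**Assumption 2.** For given $p>0$ and $\sigma\ge1$, and every $\mu\in\Theta$,

$$\frac1n\sum_ie^{|\mu_i/\sigma|^p/2}\le2,\qquad\int e^{|\nu/\sigma|^p/2}\,dG_\mu(\nu)\le2.$$

Let $R_n(D)$ and $R_n(p,\sigma)$ be the suprema of $\operatorname{Reg}(\tilde\mu,\Theta)$ under Assumptions 1 and 2, respectively. The estimator $Y$ shows that both are at most $n$.

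Both classes contain the pair $(0,[-1,1]^n)$. For i.i.d. means, the oracle does at least as well as the Bayes rule. Hence the bound of [14] shows that both suprema are at least $c(\ell/\log\ell)^2$ for large $n$.

## 3. A lower bound

**Theorem 1.** *Fix $0<\gamma\le1/2$. For all large $n$ there is a predictor with*

$$\operatorname{Reg}(\tilde\mu,\{-1,1\}^n)\ge cn^\gamma.$$

*It uses only the first $b=\lfloor n^{2\gamma}\rfloor$ observations, it vanishes for $i>b$, and its coordinates lie in $[-L,0]$, where*

$$L=\big(\sqrt\gamma+\sqrt{1-\gamma}+o(1)\big)\sqrt{2\log n}.$$

**Proof.** *The prior.* Let $(X_j,Y_j^*)$ be i.i.d., with $X_j$ a uniform sign and $Y_j^*\mid X_j\sim N(X_j,1)$. Then $E(X_j\mid Y^*_j)=\tanh Y_j^*$. Put $r_0=E(X_1-\tanh Y_1^*)^2>0$. The density of a pair with respect to the product of its marginals is $\lambda(x,y)=1+x\tanh y<2$. Define

$$J=\big\lceil\exp\{(b-1)E\log\lambda(X_1,Y_1^*)\}\big\rceil,\qquad S_k=\sum_{j\le k}\log\lambda(X_j,Y_j^*)-\log J.$$

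By the Berry–Esseen theorem, $S_{b-1}$ and $S_b$ each fall in any unit interval with probability at most $C/\sqrt b$. Summing geometric series gives, for $t>0$,

$$E\big(e^{-S_{b-1}};\,e^{S_{b-1}}>t\big)\le\frac C{t\sqrt b},\qquad E\big(e^{S_b};\,e^{S_b}\le t\big)\le\frac{Ct}{\sqrt b}.\tag{1}$$

The same theorem gives

$$P(0<S_{b-1}\le t)\ge(ct-C)/\sqrt b,\qquad 0\le t\le\sqrt b.\tag{2}$$

Draw a code $x^1,\dots,x^J$ independently and uniformly from $\{-1,1\}^b$. Let $K$ be Bernoulli with mean $\eta<1/2$, an absolute constant chosen below. If $K=0$, then $(\mu_1,\dots,\mu_b)$ is uniform on $\{-1,1\}^b$. If $K=1$, it is a uniformly chosen codeword, called the *true* word. In both cases the remaining means are independent signs. Until the last step, all risks are averaged over the code.

*The predictor.* For $i\le b$ let

$$s_k=\frac1J\prod_{j\le b}\lambda(x_j^k,Y_j),\qquad s_{k,i}=\frac1J\prod_{j\le b,\,j\ne i}\lambda(x^k_j,Y_j).$$

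Let $s_i^*=\max_ks_{k,i}$, and let $v_i=x_i^k$ for the first maximizing $k$. Call $i$ *silent* if $i>b$ or $s_i^*\le1$, *tentative* if $1<s_i^*\le1/\eta$, and *confident* otherwise. Set

$$a=\ell^{1/4},\qquad L_1=\sqrt{2(1-\gamma)\ell}+3a,\qquad L_2=\sqrt{2\gamma\ell}+3a,$$

and define

$$\tilde\mu_i=\begin{cases}0,&i\text{ silent},\\-L_1-av_i,&i\text{ tentative},\\-L_1-L_2+v_i,&i\text{ confident}.\end{cases}$$

This is a predictor of the stated form, with $L=L_1+L_2+1$.

*The risk of the oracle.* Call a word *false* if it is not the true word; when $K=0$, all words are false. False words are independent of $Y$. A union bound, a change of measure and (1) show that, for either value of $K$,

$$P(s_{k,i}>t\text{ for some false word }k\mid K)\le C/(t\sqrt b).\tag{3}$$

For the true word, $\log s_{k,i}$ has the law of $S_{b-1}$ and is independent of $(\mu_i,Y_i)$. In particular, $i$ is tentative with probability $O(b^{-1/2})$.

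Consider the following ideal rule. It estimates $\mu_i$ by $v_i$ if $i$ is confident, or if $i$ is tentative and $K=1$. Otherwise it uses $\tanh Y_i$. By (3), its risk at $i\le b$ is at most $r_0+C\eta/\sqrt b$ when $K=0$. When $K=1$, it is at most $r_0P(S_{b-1}\le0)+C/\sqrt b$.

We now imitate this rule by $\tilde\mu_i+g_K(Z_i)$. Cut the line at $L_1-2a$, $L_1$ and $L_1+2a$. Put $g_K(z)=\tanh z$ on the first interval and $g_K(z)=L_1+L_2$ on the last. On the middle interval with centre $\tau=L_1+av$, $v=\pm1$, put

$$g_0(z)=\tau+\tanh(z-\tau),\qquad g_1(z)=\tau+v.$$

The two rules agree unless $Z_i$ misses the interval intended for it. For silent, tentative and confident $i$, a miss requires $|\varepsilon_i|$ to be at least

$$\sqrt{2(1-\gamma)\ell}+a-2,\qquad a-2,\qquad\sqrt{2\gamma\ell}+a-2,$$

respectively. The status of $i$ is independent of $\varepsilon_i$. The expected numbers of indices of the three kinds are at most $n$, $O(n^\gamma)$ and $n^{2\gamma}$. A miss costs $O(\ell)$, so the total cost of the misses is $O(n^\gamma\ell e^{-(a-2)^2/2})=o(\sqrt b)$.

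For every code and every $\mu$, the function $\delta_\mu$ is at least as good as both $g_0$ and $g_1$. Hence

$$E\|\mu^I-\mu\|^2\le nr_0-\eta br_0P(S_{b-1}>0)+C\eta\sqrt b+o(\sqrt b).\tag{4}$$

*The Bayes risk.* The last $n-b$ coordinates contribute $(n-b)r_0$ and carry no information about the others. On the first $b$ coordinates, write the Bayes estimator for the given code as $T+d$, where $T=(\tanh Y_j)_{j\le b}$. Let $E_0$ denote expectation given $K=0$.

The risk on this block given $K=0$ is $br_0+E_0\|d\|^2$. Given $K=1$, it is

$$E_0\sum_ks_k\|T+d-x^k\|^2\ge E_0\sum_{k:\,s_k\le1/\eta}s_k\|T-x^k\|^2-2E_0\langle d,B\rangle,$$

where $B=\sum_{k:\,s_k\le1/\eta}s_k(x^k-T)$. By a change of measure and the bound $\lambda<2$, the first term on the right is at least $br_0P(S_{b-1}\le\log\frac1{2\eta})$.

Under $E_0$, and given $Y$, the vector $B$ is a sum of $J$ i.i.d. vectors. Its conditional mean is

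$$E\big[(X-T)\mathbf 1\{e^{S_b}\le1/\eta\}\mid Y^*=Y\big].$$

This has norm at most one, because $\operatorname{Cov}(X\mid Y^*)\le I$. Therefore, by (1),

$$E_0\|B\|^2\le1+4b\,E\big(e^{S_b};\,e^{S_b}\le1/\eta\big)\le C\sqrt b/\eta.$$

Also $(1-\eta)\|d\|^2-2\eta\langle d,B\rangle\ge-2\eta^2\|B\|^2$. The Bayes risk is thus at least

$$nr_0-\eta br_0P\big(S_{b-1}>\log\tfrac1{2\eta}\big)-C\eta\sqrt b.\tag{5}$$

By (2), the quantity (5) exceeds the right side of (4) by at least $\eta\sqrt b\,(c\log(1/\eta)-C)-o(\sqrt b)$. Choose $\eta$ so that the bracket is at least one. Some code achieves at least the average gap, and the maximal regret of an estimator is at least its average regret under the prior. □

**Remark.** For $\gamma<1/2$, the example satisfies Assumptions 1–3 of [7]. The errors are $O(\sqrt\ell)$, and the third assumption holds for any fixed convex combination of $\tilde\mu$ and $Y$. For the second, the first $b$ residuals contribute $O(b\ell/n)$ to the kernel estimates of $f_\mu$ and $f_\mu'$ with bandwidth $\ell^{-1/2}$. The other residuals are independent normal variables, independent of the first $b$. They contribute variance $O(\ell^2/n)$ and bias $O(1/\ell)$, also after conditioning on one residual.

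So the remainder in Theorem 2 of [7] cannot be made $O(n^\gamma)$ for any $\gamma<1/2$, whichever estimator is used.

## 4. Upper bounds for arbitrary predictors

Given a prior $\pi$ on $\Theta$, let $m=E(\mu\mid Y)$ and

$$\Delta(\pi)=E\|m-\mu\|^2-E\|\mu^I-\mu\|^2.$$

**Lemma 2.** *Under Assumption 1, $\operatorname{Reg}(\tilde\mu,\Theta)$ is the supremum of $\Delta(\pi)$ over finitely supported priors.*

**Proof.** By projection, it suffices to consider estimators with values in a compact box containing $\Theta$. They form a convex, weakly compact subset of $L^2(N(0,I))$. On this set the average regret is convex and norm continuous, hence weakly lower semicontinuous. It is affine in $\pi$. Under these conditions Fan's minimax theorem [6] allows the infimum and supremum to be interchanged. □

**Theorem 3.** *For all $n\ge3$ and $D\ge1$,*

$$R_n(D)\le\big(e^{D^2}\log n\big)^C.$$

We prove this in the Appendix.

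**Example 1.1 (concluded).** Here $D=2$. The regret is polylogarithmic, although the empirical distribution of the residuals never approaches its mean.

For larger $D$, the following simpler bound is enough.

**Proposition 4.** *For all $n\ge3$ and $D\ge1$, $R_n(D)\le C\sqrt n\,(D^2+\log n)^2$.*

**Proof.** Put $\Lambda=D^2+\ell$. For $G$ on $[-D,D]$, let $G'$ be the probability measure proportional to $e^{-\nu^2/2}dG$. Then

$$\delta_G(z)=\int\nu e^{z\nu}dG'\Big/\int e^{z\nu}dG'.$$

For $|z|\le D+\sqrt{2\ell}$ we have $|z\nu|\le2\Lambda$. Round the first $\lceil C\Lambda\rceil$ moments of $\nu/D$ under $G'$ to multiples of $e^{-C\Lambda}$. By Taylor's formula, the rounded moments determine $\delta_G$ on this range to within $1/n$. This splits the distributions into $J\le e^{C\Lambda^2}$ cells.

Fix a finitely supported prior, and let $K$ be the cell of $G_\mu$. Replacing $G_\mu$ by a representative of its cell adds at most $CD^2$ to the oracle risk, and gives a function of $(Y,K)$. Hence

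$$\Delta(\pi)\le E\|E(\mu\mid Y,K)-m\|^2+CD^2=E\|\nabla\log w_K(Y)\|^2+CD^2,$$

where $w_k(y)=P(K=k\mid Y=y)$. The Laplacians of the $w_k$ sum to zero. Two Gaussian integrations by parts therefore give the de Bruijn identity

$$E\|\nabla\log w_K(Y)\|^2=E\big[(\|\varepsilon\|^2-n)\log(1/w_K(Y))\big].$$

Since $P(w_K(Y)\le t)\le Jt$, the Cauchy–Schwarz inequality bounds this by $\sqrt{2n}\,(\log J+2)$. Now apply Lemma 2. □

## 5. The critical size of the errors

Let $R_n^*(D)=\max_{k\le n}R_k(D)$. This is the best regret guarantee that is nondecreasing in the sample size.

**Theorem 5.**

(i) *For all $n\ge C$ and $D\ge1$,*

$$c\le\frac{\log R_n^*(D)}{\min\{D^2+\log\log n,\ \log n\}}\le C.$$

(ii) *If $D=o(\sqrt{\log n})$, then $R_n(D)=n^{o(1)}$. Let $D=\kappa\sqrt{\log n}$ with $\kappa$ fixed. If $1/\sqrt2<\kappa\le1$, then*

$$R_n(D)\ge n^{1/2-\kappa\sqrt{1-\kappa^2}-o(1)}.$$

*If $\kappa>1$, then $c\sqrt n\le R_n(D)\le C\kappa^4\sqrt n\log^2n$ for large $n$.*

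(iii) *For fixed $\sigma\ge1$,*

$$\lim_{n\to\infty}\frac{\log R_n(p,\sigma)}{\log n}=\begin{cases}0,&p>2,\\1/2,&0<p<2.\end{cases}$$

*For $p=2$, the lower limit is at least $(\sigma^2-1)^2/(2\sigma^4+2)$.*

**Proof.** Adding the same constant to every $\tilde\mu_i$ leaves $\mu^I$ unchanged. So the example of Theorem 1 can be made to satisfy Assumption 1 with $D=L/2+1$. It is therefore available when $\sqrt\gamma+\sqrt{1-\gamma}<\sqrt2\kappa$. Solving for $\gamma$ gives the polynomial lower bounds in (ii). The upper bounds are Theorem 3 and Proposition 4.

For the lower bound in (i), apply (ii) at sample size $\min\{n,\lfloor e^{D^2/2}\rfloor\}$ when this is large, and combine it with the logarithmic bound of Section 2. The upper bound follows from Theorem 3 and $R_k(D)\le k$.

For (iii), the unshifted example satisfies

$$\int e^{|\nu/\sigma|^p/2}dG_\mu\le e^{1/2}+n^{2\gamma-1}e^{((L+1)/\sigma)^p/2}.$$

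If $p<2$, the last term tends to zero for every $\gamma<1/2$. If $p=2$, it does so when $(\sqrt\gamma+\sqrt{1-\gamma})^2<\sigma^2(1-2\gamma)$, that is, when $\gamma<(\sigma^2-1)^2/(2\sigma^4+2)$.

Conversely, suppose Assumption 2 holds, and let $D_0=\sigma(6\ell)^{1/p}$. Then $|\mu_i|\le D_0$ and $G_\mu(|\nu|>D_0)\le2n^{-3}$. Clip the predictor to $[-2D_0,2D_0]$. The new predictor satisfies Assumption 1 with $D=3D_0$, and agrees with the old one at $i$ whenever $|\nu_i|\le D_0$. Correcting it by the old $\delta_\mu$, clipped to $[-D_0,D_0]$, shows that the oracle risk increases by at most $o(1)$. Thus $R_n(p,\sigma)\le R_n(3D_0)+o(1)$. Apply Theorem 3 if $p>2$, and Proposition 4 if $p<2$. □

In particular, sub-Gaussian errors can cause polynomial regret as soon as their scale $\sigma$ exceeds that of the noise. The same dividing line appears for smoothed empirical measures in Block et al. [3].

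We do not know whether $R_n(\kappa\sqrt{\log n})$ is polylogarithmic for small $\kappa$, or what the exact exponent is at $p=2$. Since Theorem 3 rests on the minimax theorem, finding a practical estimator with its guarantee also remains open.

## Appendix: Proof of Theorem 3

### A.1. Preliminaries

The letter $A$ denotes a quantity of the form $(e^{D^2}\ell)^C$, which may change between occurrences. We often use the inequality $e^{CD|x|}\le Ae^{cx^2}$.

Since $R_n(D)\le n$, we may assume that $n$ is large and $D\le\sqrt\ell$. After a translation, $0\in\Theta$, so that $|\mu_i|\le2D$. By Lemma 2 it suffices to prove $\Delta(\pi)\le A$ for a finitely supported prior $\pi$. Expectations are now over both $\mu$ and $Y$, and $\|\cdot\|_2$ is the corresponding $L^2$ norm. Posterior means of functions of $\mu$ have bounded derivatives in $y$, which justifies the integrations by parts below.

For $G$ on $[-D,D]$, the rule $\delta_G$ is analytic and bounded by $2D$ on the strip $|\operatorname{Im}z|\le1/D$. Indeed, on this strip $\operatorname{Re}e^{z\nu}\ge|e^{z\nu}|/2$ for $|\nu|\le D$.

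Let $Q_i=\mathcal L(\nu_i\mid Y_{-i})$ and $e_i=\delta_{Q_i}-\delta_\mu$. Then $m_i=\tilde\mu_i+\delta_{Q_i}(Z_i)$. Put

$$M=E\|m-\mu^I\|^2=\sum_iE\int e_i(x)^2\varphi(x-\nu_i)\,dx\le4D^2n.$$

The error $\mu-m$ is orthogonal to functions of $Y$, so

$$\Delta(\pi)=2\mathcal C-M,\qquad\mathcal C=\sum_iE(\mu_i-m_i)\delta_\mu(Z_i).$$

It is therefore enough to prove

$$\mathcal C\le A(1+M)^{7/8}.\tag{6}$$

Let $c_i$ and $c_\mu$ be the means of $Q_i$ and $G_\mu$, and put $\rho_i=|c_i-c_\mu|$. Let

$$r_i=\mu_i-E(\mu_i\mid Y_{-i})=\nu_i-c_i$$

be the error of the Bayes predictor. Let $\nu_i^*$ be $r_i+c_\mu$ clipped to $[-D,D]$. Then $|\nu_i^*-\nu_i|\le\rho_i\le2D$, and none of these variables depends on $\varepsilon_i$. With $\partial_j=\partial/\partial y_j$, define the finite quantities

$$H=\sum_{i\ne j}E\,e^{Y_j^2/8}(\partial_jr_i)^2,\qquad V=n+H+nM.$$

**Lemma A.1.** $\sum_iE\rho_i^2\le AM$.

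**Proof.** Write $q=f_{Q_i}$, $f=f_\mu$ and $\bar e^2=\int e_i(x)^2\varphi(x-\nu_i)dx$. By the Cauchy–Schwarz inequality, $|\int_0^xe_i|\le A\bar e\,e^{x^2/3}$. We have

$$c_i-c_\mu=\iint x\{q(x)f(y)-f(x)q(y)\}\,dx\,dy,$$

and the logarithm of the ratio of the two products is $\int_y^xe_i$. Apply $|s-t|\le(s+t)|\log(s/t)|$ together with $\int(1+|x|)e^{x^2/3}(q+f)\,dx\le A$. This gives $\rho_i\le A\bar e$. Square, take expectations and sum. □

**Lemma A.2.** *Let $\theta$ be a function of $\mu$, and let $\bar\theta$ be its conditional mean given $Y$, or given some $Y_{-i}$. Let $\omega(y)$ be $1$ or $e^{y^2/8}$, and put*

$$X_\omega=\sum_j\big\{\omega''(Y_j)-2\varepsilon_j\omega'(Y_j)+(\varepsilon_j^2-1)\omega(Y_j)\big\}.$$

*Then $E(X_\omega\mid\mu)=0$, $EX_\omega^2\le An$, and*

$$2\sum_jE\,\omega(Y_j)(\partial_j\bar\theta)^2=E\big[(\bar\theta-\theta)^2X_\omega\big].$$

**Proof.** Given $\mu$, the summands of $X_\omega$ are independent, centred and bounded by $Ae^{\varepsilon_j^2/6}$. This gives the first two claims. Two integrations by parts turn the right side of the identity into $\sum_jE\,\omega(Y_j)\partial_j^2(\bar\theta-\theta)^2$. Finally, $E\,\omega(Y_j)(\bar\theta-\theta)\partial_j^2\bar\theta=0$, because $\omega(Y_j)\partial_j^2\bar\theta$ is a function of the conditioning variables. □

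### A.2. Stability and concentration

**Lemma A.3.** *Let $h(\nu,x)$ be a complex function on $[-D,D]\times\mathbb R$, which may depend on $\mu$. Let $\xi$ be standard normal. Suppose that, for every $\mu$,*

$$Eh(\nu,\xi)=0,\qquad\int E|h(\nu,\xi)|^2dG_\mu(\nu)\le1,\qquad|h(\nu,x)-h(\nu',x)|\le\beta(x)|\nu-\nu'|,$$

*where $\beta$ is nonrandom and*

$$E\beta(\xi)e^{\xi^2/5}\le1,\qquad E\beta(\xi)^2\le\sqrt n,\qquad E\beta(\xi)^4\le n^2.$$

*Then*

$$\Big\|\sum_ih(\nu_i^*,\varepsilon_i)\Big\|_2^2\le A(n+H+\sqrt nM),\qquad\Big\|\sum_ih(\nu_i,\varepsilon_i)\Big\|_2^2\le AV.$$

**Proof.** Expand the first square. By Lemma A.1, the diagonal terms add up to at most $2n+A\sqrt nM$.

For $i\ne j$, condition on $\mu$ and on all the noise except $\varepsilon_i,\varepsilon_j$. Then $\nu_i^*=\nu_i^*(\varepsilon_j)$ and $\nu_j^*=\nu_j^*(\varepsilon_i)$. Because $h$ is centred, the $(i,j)$ term equals

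$$E\Big[\big\{h(\nu_i^*(\varepsilon_j),\varepsilon_i)-h(\nu_i^*(0),\varepsilon_i)\big\}\,\overline{\big\{h(\nu_j^*(\varepsilon_i),\varepsilon_j)-h(\nu_j^*(0),\varepsilon_j)\big\}}\Big].$$

Let $d_{ij}^2$ be the conditional mean of $e^{Y_j^2/8}(\partial_jr_i)^2$. By the Cauchy–Schwarz inequality,

$$|\nu_i^*(x)-\nu_i^*(0)|\le d_{ij}\Big|\int_0^x\frac{e^{-(\mu_j+t)^2/8}}{\varphi(t)}dt\Big|^{1/2}\le Ad_{ij}e^{x^2/5}.$$

The $(i,j)$ term thus has modulus at most $Ad_{ij}d_{ji}\{E\beta(\xi)e^{\xi^2/5}\}^2$. These terms have total expectation at most $AH$, which proves the first bound.

The two sums in the statement differ by at most $U=\sum_i\beta(\varepsilon_i)\rho_i$. Let $B=\sum_i\beta(\varepsilon_i)$, so that $EB\le n$. On $\{B\le2n\}$ we have $U^2\le2n\sum_i\beta(\varepsilon_i)\rho_i^2$, whose mean is at most $AnM$. On $\{B>2n\}$ we have $U\le2DB\le4D(B-EB)^2/n$. Since $E(B-EB)^4\le Cn^3$, this event contributes at most $An$ to $EU^2$. □

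We shall apply Lemma A.3 after dividing $h$ by a suitable constant. The next lemma is where closeness to a Bayes estimator produces concentration.

**Lemma A.4.** *Let $\psi$ be a smooth nonrandom complex function with $|\psi^{(k)}(x)|\le e^{x^2/100}$ for $0\le k\le3$. Put $\Psi=\psi*\varphi$. Then*

$$\Big\|\sum_i\Psi(\nu_i)-n\int\Psi\,dG_\mu\Big\|_2^2\le AV.$$

**Proof.** Apply Lemma A.3 to $\psi(\nu+x)-\Psi(\nu)$. It then suffices to bound $\sum_i\{\psi(Z_i)-\bar\psi\}$, where $\bar\psi=\int\psi f_\mu$. Let

$$u_\mu(x)=\frac1{f_\mu(x)}\int_{-\infty}^x(\psi-\bar\psi)f_\mu=-\frac1{f_\mu(x)}\int_x^\infty(\psi-\bar\psi)f_\mu.$$

This solves the Stein equation $u_\mu'+(\delta_\mu(x)-x)u_\mu=\psi-\bar\psi$. For $x,t\ge0$ we have $f_\mu(x+t)/f_\mu(x)\le e^{Dt-xt-t^2/2}$, and the negative half-line is symmetric. Hence $|u_\mu(x)|\le Ae^{x^2/100}$. Differentiating the equation gives $|u_\mu^{(k)}(x)|\le Ae^{x^2/80}$ for $k\le4$.

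Since $\delta_\mu(Z_i)-Z_i=\mu_i^I-Y_i$,

$$\sum_i\{\psi(Z_i)-\bar\psi\}=W(u_\mu)+\sum_iu_\mu(Z_i)(\mu_i^I-m_i),\tag{7}$$

where $W(u)=\sum_i\{u'(Z_i)-(Y_i-m_i)u(Z_i)\}$.

The last sum in (7) has squared modulus at most $AB\|\mu^I-m\|^2$, where now $B=\sum_ie^{\varepsilon_i^2/30}$. We have $B\le3n+(B-EB)^2/n$ and $\|\mu^I-m\|^2\le4D^2n$. Its mean square is therefore at most $An(1+M)$.

For a nonrandom $u$,

$$W(u)=E\Big[\sum_i\{u'(Z_i)-\varepsilon_iu(Z_i)\}\Bigm|Y\Big].$$

Take $v_t(x)=e^{x^2/50+\mathrm itx}$. The function $v_t'(\nu+x)-xv_t(\nu+x)$ is centred by Stein's identity. It and its $\nu$-derivative are bounded by $A(1+t^2)e^{x^2/40}$. Lemma A.3 gives $\|W(v_t)\|_2\le A(1+t^2)\sqrt V$.

The function $u_\mu(x)e^{-x^2/50}$ and its first four derivatives have $L^1$ norms at most $A$. By Fourier inversion, $u_\mu=\int a_\mu(t)v_t\,dt$, with $|a_\mu(t)|\le A(1+t^2)^{-2}$ uniformly in $\mu$. Hence

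$$|W(u_\mu)|\le A\int(1+t^2)^{-2}|W(v_t)|\,dt,$$

and Minkowski's inequality gives $\|W(u_\mu)\|_2\le A\sqrt V$. □

Concentration, in turn, controls $H$.

**Lemma A.5.** *$H\le An\sqrt{1+M}$, and consequently $V\le An(1+M)$.*

**Proof.** We have $|r_i^2-(\nu_i-c_\mu)^2|\le4D\rho_i$. Lemma A.1, and Lemma A.4 for multiples of $x$ and $x^2-1$, give

$$\Big\|\sum_ir_i^2-n\operatorname{Var}(G_\mu)\Big\|_2\le A\sqrt V.$$

Apply Lemma A.2 with $\theta=\mu_i$, conditioning on $Y_{-i}$, and with $\omega(y)=e^{y^2/8}$. Summing over $i$ and using $E(X_\omega\mid\mu)=0$, we obtain

$$2H=E\Big[X_\omega\Big\{\sum_ir_i^2-n\operatorname{Var}(G_\mu)\Big\}\Big]\le A\sqrt{n(n+H+nM)}.$$

Solving this quadratic inequality for $H$ proves the lemma. □

### A.3. The oracle rule at one point

We need an even $C^2$ kernel $k$, supported on $[-1/\ell,1/\ell]$, that reproduces polynomials of degree at most $\ell$ and has $C^2$ norm at most $\ell^C$. One can rescale $(1-x^2)_+^3\sum_{j\le\ell}p_j(0)p_j(x)$, where the $p_j$ are the orthonormal Jacobi polynomials for the weight $(1-x^2)^3$. Analyticity of $\delta_G$ bounds the Taylor remainder at distance $1/\ell$ by $4D\ell^{-\ell/2}$. Thus, for every $G$ on $[-D,D]$ and every real $x$,

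$$\Big|\delta_G(x)-\int k(x-z)\delta_G(z)\,dz\Big|\le An^{-10}.\tag{8}$$

Fix $z$ with $|z|\le z_n:=D+\sqrt{2\ell}+1$, and put

$$\theta=\delta_\mu(z),\qquad\bar\theta=E(\theta\mid Y),\qquad w=f_\mu(z),\qquad w_0=\varphi(|z|+D).$$

Let $\mathcal I=[z-2D,z+2D]$ and $q=P(\xi\in\mathcal I)\le4D\varphi(z)e^{2D|z|}$. Then

$$w_0\le w\le\varphi(z)e^{D|z|},\qquad q/w_0\le Ae^{3D|z|}\le An^{1/4},\qquad1/w_0\le An^{3/2}.\tag{9}$$

On $[z-1/\ell,z+1/\ell]$, both $f_\mu$ and $\varphi(\cdot-\nu)$, $|\nu|\le D$, vary by at most a constant factor.

Let $\chi$ be a smooth probability density on this last interval, with $C^2$ norm at most $A$. Define

$$h_1(\nu,x)=w^{-1/2}\{xk(\nu+x-z)-k'(\nu+x-z)\},$$

$$h_2(\nu,x)=w^{-1/2}\{\chi(\nu+x)-(\chi*\varphi)(\nu)\}.$$

After division by $A$, both satisfy the conditions of Lemma A.3. They are centred, and their mean squares under $G_\mu$ are at most $Aw^{-1}\int_{z-1/\ell}^{z+1/\ell}f_\mu\le A$. For the Lipschitz bound, take $\beta=Aw_0^{-1/2}(\mathbf 1_{\mathcal I}+q)$. By (9),

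$$E\beta(\xi)^2\le An^{1/4},\qquad E\beta(\xi)^4\le An^{7/4},\qquad E\beta(\xi)e^{\xi^2/5}\le Ae^{CD|z|-z^2/20}\le A.$$

**Lemma A.6.** $E\,w(\bar\theta-\theta)^2\le A(1+M)/n$.

**Proof.** Let $N=\sum_i\chi(Z_i)$ and $N'=\sum_i(\chi*\varphi)(\nu_i)$. The weights $\chi(Z_i)$ are nonnegative functions of $Y$, and $\bar\theta$ minimizes the posterior squared error. Comparing it with $\delta_{Q_i}(z)$ gives

$$E\,N(\bar\theta-\theta)^2\le\sum_iE\,\chi(Z_i)e_i(z)^2\le C\sum_iE\,\varphi(z-\nu_i)e_i(z)^2\le A(1+M).\tag{10}$$

The second step uses the fact that $e_i(z)$ does not depend on $\varepsilon_i$. The last uses (8), which gives $e_i(z)^2\le A\int_{z-1/\ell}^{z+1/\ell}e_i^2+An^{-20}$.

It remains to replace $N$ by $nw$. Define

$$F(\zeta)=\frac1n\sum_ie^{\zeta\nu_i}-\int e^{\zeta\nu}dG_\mu,\qquad\mathcal B=\Big\{F(z)<-\frac12\int e^{z\nu}dG_\mu\Big\}.$$

Outside $\mathcal B$ we have $N'\ge ce^{-D^2/2}nw$. One of $N$ and $|N-N'|$ is at least $N'/2$, so outside $\mathcal B$,

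$$nw\le AN+A(N-N')^2/(nw).$$

Multiply by $(\bar\theta-\theta)^2\le4D^2$. Then (10), Lemma A.3 for $h_2$, and Lemma A.5 give

$$E\big[nw(\bar\theta-\theta)^2;\mathcal B^c\big]\le A(1+M).$$

The event $\mathcal B$ is empty if $z=0$, so suppose $z\neq0$. On $\mathcal B$ we have $|F(z)|\ge e^{-D|z|}/2$, while always $|F(\zeta)|\le2e^{D|\zeta|}$. Hadamard's three-circle theorem, with radii $|z|/40$, $|z|$ and $40|z|$, shows that on $\mathcal B$,

$$\max_{|\zeta|=|z|/40}|F(\zeta)|\ge e^{-42D|z|}/8.$$

By Cauchy's formula, the average of $|F|$ over the circle $|\zeta|=|z|/20$ is then at least $e^{-42D|z|}/16$.

The function $\psi(x)=e^{\zeta x-\zeta^2/2}$ has $(\psi*\varphi)(\nu)=e^{\zeta\nu}$. It and its first three derivatives are bounded by $Ce^{26|\zeta|^2}e^{x^2/100}$. Lemmas A.4 and A.5 give $E|F(\zeta)|^2\le Ae^{52|\zeta|^2}(1+M)/n$. By Markov's inequality,

$$P(\mathcal B)\le Ae^{84D|z|+0.13z^2}(1+M)/n.$$

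With the upper bound on $w$ in (9), this yields $E(w;\mathcal B)\le A(1+M)/n$, which completes the proof. □

### A.4. The cross term

Insert (8) into the definition of $\mathcal C$. Values $|z|>z_n$ contribute only when $|\varepsilon_i|>\sqrt{2\ell}$, an event of probability at most $2/n$. Also $\partial_i\bar\theta=\operatorname{Cov}(\theta,\mu_i\mid Y)$. Hence

$$\mathcal C\le A+\int_{-z_n}^{z_n}\mathcal C_z\,dz,\qquad\mathcal C_z=\sum_iE\,k(Z_i-z)\,\partial_i\bar\theta.$$

Write $\mathcal C_z=\mathcal C_z^*+\mathcal C_z^{**}$, where $\mathcal C_z^*$ has $\nu_i^*+\varepsilon_i$ in place of $Z_i$. Integrating by parts in $\varepsilon_i$, given $\mu$, we get

$$\mathcal C_z^*=E\Big[\sqrt w\,(\bar\theta-\theta)\sum_ih_1(\nu_i^*,\varepsilon_i)\Big].$$

By Lemmas A.3, A.5 and A.6, and since $M\le An$,

$$|\mathcal C_z^*|\le A\Big(\frac{1+M}n\Big)^{1/2}(n+H+\sqrt nM)^{1/2}\le A(1+M)^{3/4}.$$

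For the remainder, apply Lemma A.2 with $\omega=1$. The chi-square tail bound and Lemma A.6 give

$$E\|\nabla\bar\theta\|^2\le C\sqrt{n\ell}\;E(\bar\theta-\theta)^2+An^{-10}\le\frac{A(1+M)}{\sqrt n\,w_0}.$$

Moreover, $|k(Z_i-z)-k(\nu_i^*+\varepsilon_i-z)|\le A\rho_i\mathbf 1_{\mathcal I}(\varepsilon_i)$. By the Cauchy–Schwarz inequality, Lemma A.1 and (9),

$$|\mathcal C_z^{**}|\le A(qM)^{1/2}\Big(\frac{1+M}{\sqrt n\,w_0}\Big)^{1/2}\le An^{-1/8}(1+M)\le A(1+M)^{7/8}.$$

Integration over $z$ proves (6). Therefore

$$\Delta(\pi)\le\sup_{M\ge0}\big\{2A(1+M)^{7/8}-M\big\}\le1+(2A)^8,$$

which is of the form claimed in Theorem 3. □
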